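# Contracted matchings and odd-circuit covers: A square-root phenomenon for maxcut beyond planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** If contracting a given set $P$ of $k$ edges makes a graph planar, its maximum cut can be found in time $2^k$ times a polynomial. We ask whether the shape of $P$ matters. For exact solutions it does not. Even when $P$ is a matching, SETH rules out any base below 2 for graphs with binary-encoded weights, and ETH rules out a factor $2^{o(k)}$ for unweighted graphs. For approximate solutions it does. Given $P$ and non-negative integer weights, a randomized algorithm finds a $(1+\varepsilon)$-approximate minimum odd-circuit cover in time $2^{O(\rho+\varepsilon^{-1}\log^3k)}$ times a polynomial, where $\rho$ is the Euclidean norm of the component sizes of $P$. For fixed $\varepsilon$ and a given drawing with $k$ crossings, the factor becomes $2^{O(\sqrt k)}$, which is optimal for small $\varepsilon$ under randomized Gap-ETH.

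**Keywords:** maxcut, odd-circuit cover, $k$-contraction apex graph, crossing number, approximation scheme.

## 1 Introduction

The edges outside a maximum cut of a graph $G$ form a minimum odd-circuit cover, that is, a lightest edge set whose deletion leaves a bipartite graph. We write $\tau(G)$ for its weight. Hadlock [11] computed $\tau(G)$ on planar graphs in polynomial time. Fang, Shao and Wu [8] extended his conversion to Eulerian-spanning sets in which at most $k$ edges appear three or more times. They showed that such a set exists exactly when $G$ is *$k$-contraction apex*, meaning that $G/P$ is planar for some set $P$ of at most $k$ edges. Given $P$, they solve maxcut through $2^k$ planar subproblems.

This bound depends only on the size of $P$. When $P$ is a tree, exponential dependence is to be expected, because $G$ can be any connected graph on $k+1$ vertices. When $P$ is a matching, the $k$ binary choices sit at distinct vertices of a planar graph, and planar separators suggest an exponent $\sqrt k$. This is also the case that arises from a drawing with $k$ crossings. Can the exponent be reduced when the contracted edges are scattered?

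**Our contribution.** The answer is no for exact solutions and yes for approximate ones. Let $|G|$ denote the length of the input, with weights written in binary.

**Theorem 1.1.** *Consider maxcut on simple graphs $G$ given with a matching $P$ of $k$ edges such that $G/P$ is planar.*

*(i) For positive integer weights, there is no $(2-\eta)^k|G|^{O(1)}$-time algorithm for any $\eta>0$, unless the Strong Exponential Time Hypothesis (SETH) fails.*

*(ii) For unweighted graphs, there is no $2^{o(k)}|G|^{O(1)}$-time algorithm, unless the Exponential Time Hypothesis (ETH) fails.*

The positive result holds for every $P$ and uses the following measure of its shape.

**Definition 1.2.** Suppose the nontrivial components of $(V(G),P)$ have $k_1+1,\dots,k_t+1$ vertices. We put $\rho(P)=(k_1^2+\dots+k_t^2)^{1/2}$.

Thus $\rho(P)=k$ for a tree and $\rho(P)=\sqrt k$ for a matching. If every component has at most $c$ edges, then $\rho(P)\le\sqrt{ck}$.

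**Theorem 1.3.** *Suppose we are given a graph $G$ with non-negative integer weights, a set $P$ of $k\ge2$ edges such that $G/P$ is planar, and $0<\varepsilon\le1$. There is a randomized algorithm with running time*
$$2^{O(\rho(P)+\varepsilon^{-1}\log^3k)}\,|G|^{O(1)}$$
*that, with probability at least $2/3$, finds a cut whose uncut edges weigh at most $(1+\varepsilon)\tau(G)$.*

This cut is also a $(1-\varepsilon)$-approximate maximum cut. The guarantee on $\tau(G)$ is stronger, since $\tau(G)$ can be a tiny fraction of the total weight. For a matching, relative error $O(\log^3k/\sqrt k)$ is reached within time $2^{O(\sqrt k)}|G|^{O(1)}$. The same holds for graphs given with a drawing with $k$ crossings (Theorem 7.1).

**Related work.** Exact algorithms with factor $2^k$ are known for crossing number [5, 14] and for $k$-contraction apex graphs [8, 9]. We know of no earlier $(1+\varepsilon)$-approximation of $\tau$ in time $2^{o(k)}|G|^{O(1)}$ for either parameter. On general graphs the best known polynomial-time ratio is $O(\sqrt{\log n})$ [1]. Finding $P$ is fixed-parameter tractable [10].

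Our algorithm draws on shifting [3] and on the use of cheap separating paths in planar approximation schemes [2]. It combines clustering with spanners as Bateni, Hajiaghayi and Marx do for Steiner forest [4]. Their construction starts from a constant-factor approximation, which we do not have, so Section 3 supplies a substitute.

In Theorem 1.1(i), rapidly decreasing weights force a cut to perform a computation, an idea familiar from local search [19]. In Theorem 1.1(ii), we use constantly many blocks of mildly exponential size, following Marx, Pilipczuk and Pilipczuk [17].

**Organization of this paper.** Section 2 converts the problem to a planar one. Section 3 reduces its total weight, Section 4 splits it, and Section 5 proves Theorem 1.3. Section 6 proves Theorem 1.1, and Section 7 treats crossing number.

**Basic assumptions.** Graphs may have loops and multiple edges unless called simple. We identify sets with vectors over $\mathbb Z_2$, so that $+$ is symmetric difference. For an edge set $J$, let $\partial J$ be the set of vertices of odd degree in $J$. A *$T$-join* is a set $J$ with $\partial J=T$. A connected graph has a $T$-join exactly when $|T|$ is even, and a lightest one can be found in polynomial time [7].

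## 2 Converting odd-circuit covers to a switching problem

We use the weighted set symmetric difference problem of [8], with its large sets grouped by component of $P$.

**Definition 2.1.** A *switching instance* $I$ consists of a graph $H=(U,F)$ with weights $w\ge0$, a target $T\subseteq U$, and a set $\Gamma$ of *switches*. Each switch $g$ has

- an integer size $k_g\ge1$ and a set $N(g)\subseteq U$ of *ports*;
- a linear map $\varphi_g:\mathbb Z_2^{k_g}\to\mathbb Z_2^{N(g)}$;
- a cost function $c_g:\mathbb Z_2^{k_g}\to\mathbb Z_{\ge0}$.

Let $H^+$ be obtained from $H$ by adding each switch as a vertex adjacent to its ports. We require $H^+$ to be planar.

A *solution* consists of states $x_g\in\mathbb Z_2^{k_g}$ and a $T(x)$-join $J$, where $T(x)=T+\sum_g\varphi_g(x_g)$. Its cost is $w(J)+\sum_gc_g(x_g)$, and $\operatorname{opt}(I)$ is the minimum cost. The *mass* of $g$ is $k_g^2$, and $K(I)$ is the total mass.

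**Lemma 2.2.** *From $G$ and $P$ we can construct a switching instance with $H$ connected, switch sizes $k_1,\dots,k_t$, and optimum $\tau(G)$. Every solution yields a cut whose uncut weight equals its cost. The construction, the evaluation of each $c_g$, and the recovery of the cut take polynomial time.*

*Proof.* Join the components of $G$ by bridges of weight zero. Let $V_1,\dots,V_t$ be the vertex sets of the nontrivial components of $(V(G),P)$. Let $E_1$ consist of the edges not contained in any $V_i$. Identifying each $V_i$ to one vertex turns $E_1$ into a connected planar graph $G_p$. Write $\pi$ for the identification. Fix an embedding, and let $H$ be the dual graph, with edge set $E_1$.

Choose a root in each $V_i$. Every coloring $\sigma:V(G)\to\mathbb Z_2$ can be written uniquely as $\sigma(v)=\sigma'(\pi(v))+x(v)$, where $x$ vanishes at the roots and outside $\bigcup_iV_i$. The restriction of $x$ to $V_i$ is the state $x_i\in\mathbb Z_2^{k_i}$ of switch $i$. Let $c_i(x_i)$ be the weight of the uncut edges inside $V_i$, which depends only on $x_i$.

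Let $D(v)$ be the set of edges of $E_1$ at $v$. The uncut edges in $E_1$ form the set
$$E_1+\sum_vx(v)D(v)+(\text{the cut of }\sigma'\text{ in }G_p).$$
The cuts of $G_p$ are exactly the sets with empty boundary in $H$. Put $T=\partial E_1$ and $\varphi_i(x_i)=\sum_{v\in V_i}x(v)\,\partial D(v)$, with boundaries taken in $H$. As $\sigma'$ varies, the displayed set then runs through all $T(x)$-joins.

The ports of switch $i$ are the faces incident with $\pi(V_i)$. Drawing the switch at that vertex shows that $H^+$ is planar. ∎

## 3 Reducing the total weight

We will guess where a solution crosses a separator. To keep the number of candidates polynomial in $k$, we first pass to a light subgraph. We need two known results.

**Theorem 3.1** (prize-collecting clustering, [4, Section 3]). *Given a connected graph with non-negative edge weights and vertex potentials $p(v)\ge0$, one can find in polynomial time an edge set $Z$ of weight at most $2\sum_vp(v)$ with the following property. For every edge set $J$ there is a vertex set $Q$ with $\sum_{v\in Q}p(v)\le w(J)$, such that any two vertices outside $Q$ that are connected by $J$ are connected by $Z$.*

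**Theorem 3.2** (subset spanner, [13]). *Let $C$ be a connected subgraph of a planar graph $H$ with non-negative weights, and let $0<\varepsilon\le1$. One can find in polynomial time a subgraph of weight at most $(2/\varepsilon)^{O(1)}w(C)$ that preserves the $H$-distances between vertices of $C$ within a factor $1+\varepsilon$.*

**Lemma 3.3.** *Suppose $I$ has at least two switches, $H$ is connected, and $\sum_gk_g\le k$. Given $B>0$ and $0<\varepsilon\le1$, we can compute a spanning subgraph $H'$ of weight at most $k^2(2/\varepsilon)^{O(1)}B$, in time $2^{O(\sqrt{K(I)})}$ times a polynomial. If $\operatorname{opt}(I)\le B$, replacing $H$ by $H'$ increases the optimum by a factor of at most $1+4\varepsilon$.*

*Proof.* **Step 1.** For each pair of distinct switches $g,h$, let $U_{gh}$ be the set of vertices that are not ports of any other switch. For each pair of states $z=(z_g,z_h)$, compute a lightest edge set $J_z$ whose boundary agrees on $U_{gh}$ with
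$$T_z=T+\varphi_g(z_g)+\varphi_h(z_h).$$
This is a join problem after identifying all vertices outside $U_{gh}$. There are at most $2^{2\sqrt{K(I)}}$ choices of $z$.

Call $z$ *cheap* if $J_z$ exists and $w(J_z)\le B$. Choose at most $k_g+k_h+1$ cheap vectors whose affine hull over $\mathbb Z_2$ contains all cheap vectors. Let $F_0$ be the union of the corresponding sets $J_z$, over all pairs $g,h$. Then $w(F_0)\le2k^2B$.

Call a component of $(U,F_0)$ *special* if it contains ports of at least three switches. Suppose there are $s$ special components. Their incidences with the switches form a simple bipartite minor of $H^+$. Hence $3s\le2(s+k)$, and $s\le2k$.

**Step 2.** Apply Theorem 3.1 to $H/F_0$. Give a special component potential $2B$, and any other component $C$ potential $w(C)/\varepsilon$. The resulting set $Z$ has weight $O(k^2B/\varepsilon)$. Apply Theorem 3.2 to each component of $(U,F_0\cup Z)$. Let $H'$ consist of $F_0$ and all these spanners. Its weight is as claimed.

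**Step 3.** Suppose $\operatorname{opt}(I)\le B$, and let $(x,J)$ be optimal. We claim that every non-special component $C$ contains an even number of vertices of $T(x)$.

Choose $g,h$ with $V(C)\subseteq U_{gh}$. The function $z\mapsto|T_z\cap V(C)|\bmod2$ is affine. It vanishes at each chosen vector, because the corresponding $J_z$ lies in $F_0$. It therefore vanishes at all cheap vectors. The set $J$ shows that $z=(x_g,x_h)$ is cheap, and for this $z$ the sets $T_z$ and $T(x)$ agree on $V(C)$. This proves the claim.

Let $Q$ be the set of components that Theorem 3.1 associates with $J$. Since $w(J)\le B$, none of them is special, and their total weight is at most $\varepsilon w(J)$. By the claim, they contain an edge set $J_Q$ whose boundary is the part of $T(x)$ lying in them.

The set $J+J_Q$ contains edge-disjoint paths that pair up the remaining vertices of $T(x)$. The ends of each path lie in components outside $Q$ that are connected by $J$ in $H/F_0$. Hence they lie in one component of $(U,F_0\cup Z)$. Replace each path by a path in that component's spanner. The sum of the new paths and $J_Q$ is a $T(x)$-join in $H'$ of weight at most
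$$(1+\varepsilon)^2w(J)+\varepsilon w(J)\le(1+4\varepsilon)w(J).\qquad∎$$

## 4 Separating the switches by planarity

We use Thorup's form of the Lipton–Tarjan lemma [15].

**Theorem 4.1** ([20]). *Given a connected planar graph with a rooted spanning tree and non-negative vertex masses, one can find in polynomial time three tree paths from the root whose removal leaves only components with at most half of the total mass.*

For a set $\Gamma_0$ of switches, write $k(\Gamma_0)=\sum_{g\in\Gamma_0}k_g$. Vertices of $H$ have mass zero.

**Lemma 4.2.** *Let $K=K(I)\ge1$, $\kappa=\lceil\sqrt K\rceil$ and $R>0$. In polynomial time we can sample an edge set $A\subseteq F$, a set $\Gamma_0\subseteq\Gamma$, and a subgraph $(S,C)$ of $H-A$, such that:*

*(a) each edge $e$ belongs to $A$ with probability at most $w(e)/R$;*

*(b) the expectation of $k(\Gamma_0)$ is at most $5\kappa$;*

*(c) $w(C)\le3R$, and $(S,C)$ has at most $3\kappa+3$ components;*

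*(d) every component of $H^+-A-\Gamma_0-S$ has mass at most $K/2$.*

*Proof.* It suffices to work in a component of $H^+$ of largest mass. Give each edge $e$ of $H$ length $w(e)$, and each edge at a switch $g$ length $k_gR/\kappa$. Take a shortest-path tree from any root, with distance function $d$. Choose $\theta$ uniformly in $[0,R)$, and place $v$ in layer $\lfloor(d(v)+\theta)/R\rfloor$.

Let $A$ be the set of edges of $H$ joining different layers. This gives (a). Let $\Gamma'$ consist of the switches that have a port in a layer other than their own. The values of $d$ at $g$ and its ports lie in an interval of length $2k_gR/\kappa$. Thus
$$\mathbb E\,k(\Gamma')\le\sum_g2k_g^2/\kappa\le2\kappa .$$
After deleting $A$ and $\Gamma'$, no edge joins different layers.

Let $\Lambda$ be a layer of largest mass, so that every other layer has mass at most $K/2$. Take the three paths of Theorem 4.1. Since $d$ is monotone along them, each meets $\Lambda$ in a possibly empty subpath of length less than $R$.

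The switches on such a subpath have total size at most $\kappa$. This is clear for a single vertex. Otherwise each switch $g$ has an incident edge of length $k_gR/\kappa$ on the subpath, and these edges are distinct because switches are nonadjacent.

Let $\Gamma_0$ consist of $\Gamma'$ and the switches on the three subpaths. This gives (b). Let $(S,C)$ be the union of the subpaths with their switches deleted. Each subpath falls into at most $\kappa+1$ pieces, which gives (c). Any remaining component inside $\Lambda$ avoids the three root paths, which gives (d). ∎

We now split the instance. Group the components in (d) into two sides, each of mass at most $2K/3$. To do so, take one component of mass at least $K/3$ as the first side if there is one. Otherwise collect components until their mass reaches $K/3$ or none remain. Let $U_i$ and $\Gamma_i$ be the vertices of $H$ and the switches on side $i$.

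In $H-A$, contract each component of $(S,C)$ and delete loops. Let $\bar S$ be the set of contracted vertices. For $X\subseteq U$, let $\overline X$ be its image, with multiplicities taken modulo 2. Let $H_2$ have vertex set $U_2\cup\bar S$ and all edges with an end in $U_2$. Let $H_1$ have vertex set $U_1\cup\bar S$ and all other edges.

A *guess* consists of a set $A'\subseteq A$, states $x_g$ for $g\in\Gamma_0$, and a set $Y\subseteq\bar S$. Its *price* is $w(A')+\sum_{g\in\Gamma_0}c_g(x_g)$. Put
$$T_0=\overline{T+\partial A'+\textstyle\sum_{g\in\Gamma_0}\varphi_g(x_g)},\qquad T_1=(T_0\cap U_1)\cup Y,\qquad T_2=T_0+T_1 .$$
The instance $I_i$ has graph $H_i$, target $T_i$, and switches $\Gamma_i$ with maps $\overline{\varphi_g}$. Its graph $H_i^+$ is a minor of $H^+$, so $I_i$ is a switching instance. Moreover $K(I_i)\le2K/3$.

**Lemma 4.3.** *(I) For any guess, solutions of $I_1$ and $I_2$ can be combined into a solution of $I$ that costs at most their total cost, plus the price, plus $3R$.*

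*(II) If $(x,J)$ is optimal for $I$, then some guess with $A'=J\cap A$ satisfies $\operatorname{opt}(I_1)+\operatorname{opt}(I_2)+\text{price}\le\operatorname{opt}(I)$.*

*Proof.* (I) Combine the states into $x$, and let $J$ be the union of $A'$ and the two joins. Since $T_1+T_2=T_0$, the set $D=\partial J+T(x)$ satisfies $\overline D=\emptyset$. So $D$ lies in $S$ and meets every component of $(S,C)$ evenly. Add to $J$ a $D$-join contained in $C$.

(II) Guess the states given by $x$. Let $J_i=J\cap E(H_i)$, and put $X_i=\partial J_i+\sum_{g\in\Gamma_i}\overline{\varphi_g(x_g)}$, with the boundary taken in $H_i$. Then $X_i\subseteq U_i\cup\bar S$ and $X_1+X_2=T_0$. Choosing $Y=X_1\cap\bar S$ gives $X_i=T_i$. Thus the restrictions of $(x,J)$ solve $I_1$ and $I_2$, and no edge or switch is paid for twice. ∎

## 5 The approximation scheme

*Proof of Theorem 1.3.* We obtain the factor $1+40\varepsilon$, which suffices after rescaling $\varepsilon$. Write $\tau=\tau(G)$ and $\rho=\rho(P)$, and apply Lemma 2.2.

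If there is at most one switch, or if $\varepsilon<1/k$, enumerating all states is within the time bound. The case $\tau=0$ is a bipartiteness test on the edges of positive weight. Otherwise we try every power of two $B$ between $1$ and $2w(E(G))$ and keep the best answer. One of these values satisfies $\tau\le B\le2\tau$.

Apply Lemma 3.3, and call the resulting instance $I_0$. Set
$$L=\lfloor\log_{3/2}k^2\rfloor+1,\qquad\delta=\varepsilon/L,\qquad M=\max\{1,\ k\,w(H')/(\delta B)\},$$
$$\mathcal R=\{2^j\delta B/k:\ 0\le j\le\lceil\log_25k\rceil\}.$$
Since $\varepsilon\ge1/k$, we have $M=k^{O(1)}$. Starting from $I_0$, solve an instance recursively as follows.

**Step 1.** If there are no switches, return a lightest $T$-join, or report that none exists.

**Step 2.** For each $R\in\mathcal R$, take $\lceil\log_2(3kL)\rceil$ independent samples from Lemma 4.2. Discard those with $|A|>6M$ or $k(\Gamma_0)>30\kappa$.

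**Step 3.** For each remaining sample, try every guess with $|A'|\le6/\delta$. Solve $I_1$ and $I_2$ recursively, and combine the answers by Lemma 4.3(I). Return the cheapest solution found, if any.

We first bound the running time. An instance at depth $j$ has mass at most $(2/3)^j\rho^2$, so no switches remain at depth $L$. A call with parameter $\kappa$ makes at most
$$O(\log^2k)\,(6M+1)^{6/\delta}\,2^{33\kappa+3}$$
recursive calls. Along a branch, the values of $\kappa$ sum to $O(\rho+L)$. Hence the total number of calls is
$$2^{O(\rho+L\delta^{-1}\log k)}=2^{O(\rho+\varepsilon^{-1}\log^3k)}.$$

Now suppose $\tau\le B\le2\tau$. Then $\operatorname{opt}(I_0)\le(1+4\varepsilon)\tau\le5B$. We single out a binary tree of *good* calls, beginning with $I_0$. All of them will have optimum at most $\operatorname{opt}(I_0)$.

At a good call $I$ with switches, fix an optimal solution $(x,J)$. Take the least $R\in\mathcal R$ with $R\ge\delta\operatorname{opt}(I)$. Then
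$$R\le2\delta\operatorname{opt}(I)+\delta B/k .$$
By Lemma 4.2, the expectations of $|A|$, $|J\cap A|$ and $k(\Gamma_0)$ are at most $M$, $1/\delta$ and $5\kappa$. By Markov's inequality, with probability at least $1/2$ none of the three exceeds six times its bound. Take the first sample for which this holds. Step 3 tries the guess of Lemma 4.3(II), and we declare its two recursive calls good.

Good calls at the same depth have disjoint sets of switches, so at most $kL$ good calls have switches. Each lacks a suitable sample with probability at most $1/(3kL)$. Thus all of them succeed with probability at least $2/3$.

In that event, the optima of the good calls at each depth sum to at most $\operatorname{opt}(I_0)$. By Lemma 4.3, the returned cost exceeds $\operatorname{opt}(I_0)$ by at most the sum of $3R$ over the good calls with switches. This sum is at most
$$3L\bigl(2\delta\operatorname{opt}(I_0)+\delta B\bigr)=6\varepsilon\operatorname{opt}(I_0)+3\varepsilon B .$$
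The returned cost is therefore at most $(1+6\varepsilon)(1+4\varepsilon)\tau+6\varepsilon\tau\le(1+40\varepsilon)\tau$. ∎

## 6 Exact maxcut stays hard when $P$ is a matching

For a 2-coloring of a set of vertices, let $y(uv)$ be 1 if $u$ and $v$ have different colors, and 0 otherwise. A *penalty* is an integer-valued function of one of the forms
$$y(uv),\qquad1-y(uv),\qquad y(uv)+y(vz)-y(uz).$$
Each is non-negative. A *penalty system* is a list of penalties with positive integer weights, together with $k$ disjoint marked pairs $(a_i,a_i')$. Its graph has an edge for each term $y(uv)$. The system is *flat* if identifying each marked pair makes this graph planar.

**Lemma 6.1.** *Minimizing the weighted sum of a flat penalty system reduces in polynomial time to maxcut on a simple graph $G$ with a matching $P$ of $k$ edges such that $G/P$ is planar. If all penalties have weight one, then $G$ is unweighted.*

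*Proof.* Write the weighted sum $\Phi$ as a constant plus terms $c\,y(uv)$, without collecting terms. If $c>0$, join $u$ and $v$ by a new path of two edges of weight $c$. If $c<0$, use a new path of three edges of weight $|c|$. In both cases, the best coloring of the inner vertices cuts weight $2|c|-c\,y(uv)$.

Join each marked pair by an edge and also by a path of two edges, all of weight one. Together these contribute 2 whatever the colors of the pair. Let $P$ consist of the edges $a_ia_i'$. Then $G/P$ is planar, and the maximum cut equals a known constant minus $\min\Phi$. ∎

We build our systems in the plane, maintaining a *front*. This is a sequence of vertices $f_0,\dots,f_h$ along a curve, and new penalties are drawn on its unused side. Its *word* is $y(f_0f_1)\cdots y(f_{h-1}f_h)$.

**Lemma 6.2** (rearrangement). *A segment of the front with $h$ letters can be replaced, using $O(h^3)$ penalties and preserving planarity, by a new segment with the same ends and length. For every coloring of the old segment, the new words attainable with all new penalties zero are exactly the rearrangements of the old word.*

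*Proof.* Let $u,v,z$ be consecutive on the segment, in either direction. A *move* replaces $v$ by a new vertex $v'$ and adds the penalties
$$y(uv')+y(v'v)-y(uv),\qquad y(v'v)+y(vz)-y(v'z).$$
The vertex $v'$ is joined to three consecutive front vertices, so planarity is preserved.

If $v'$ and $v$ have the same color, both penalties vanish and the word is unchanged. Otherwise the penalties equal $2-2y(uv)$ and $2y(vz)$. So a move allows, without forcing it, the shift of a 1 into an adjacent position holding 0.

A round consists of all $2(h-1)$ moves. Every rearrangement needs at most $h^2$ adjacent transpositions, so $h^2$ rounds suffice. ∎

A marked pair $(a,a')$ represents the variable $x=y(aa')$. It can *feed* a segment of even length as follows. Number the vertices of the segment from 0. Add penalties forcing the even vertices to agree with $a$ and the odd vertices to agree with $a'$. The word is then $xx\cdots x$. Forcing the odd vertices to disagree with $a'$ gives the constant word with letter $1-x$.

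After the pair is identified, these edges form a planar fan. Consecutive segments share an end, which forces their vertices $a$ to agree. This does not restrict the variables, since all vertices $a_i$ may receive the same color.

*Proof of Theorem 1.1(i).* Take a CNF formula with variables $x_1,\dots,x_k$, $m$ nonempty clauses, and $\ell$ literal occurrences. Place $k$ marked pairs on a horizontal line. Above the line, let them feed a front with word
$$x_1^{2\ell+2}x_2^{2\ell+2}\cdots x_k^{2\ell+2},$$
where exponents denote repetition. We call these runs *blocks*. All penalties are *hard* unless declared *soft*. We describe three operations, assuming that the hard penalties vanish.

*Merge.* Drop an inner vertex from the front. Two adjacent letters $r,s$ become $r\oplus s$.

*Negate.* Replace each front vertex to the right of a given letter by a new vertex forced to have the opposite color. This complements that letter and no other.

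*Pass.* Given a subword $rs^{h+1}$ with $h\ge1$, apply Lemma 6.2 and merge the last two letters. Add the soft penalty $1-y(uv)$, where $y(uv)$ is the merged letter.

The *intended* output of a pass is $s^h(r\oplus s)$, and its soft penalty is $1-(r\oplus s)$. If $r=s$, this is the only possible output. If $r\ne s$, it arises exactly when the single letter $r$ is placed in one of the last two positions. Every other placement raises the soft penalty from 0 to 1.

A pass followed by a merge of the last two letters turns $rs^{h+1}$ into $s^{h-1}r$. Thus a letter can cross a block at the expense of two letters of that block.

Process the literal occurrences clause by clause. For an occurrence of $x_i$, take the last letter of block $i$ and move it across blocks $i+1,\dots,k$. Then negate it if the occurrence is negative. Each block loses at most two letters per occurrence, so the blocks are long enough. At the end, the literals of each clause are consecutive. Apply Lemma 6.2 to them, and add a soft penalty equal to one minus the first new letter. Its minimum is 0 if the clause is satisfied and 1 otherwise.

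Below the line, feed a second front from the same pairs and repeat all the moves, with two changes. Each moving letter is negated before it starts, and there are no clause penalties. The whole system is flat.

Suppose each half has $p$ passes. In both halves, give the soft penalty of the $j$th pass weight $W_j=(m+1)2^{p-j}$. Give each clause penalty weight one. Give each hard penalty a weight exceeding the sum of all soft weights. For every $x$ the hard penalties can all vanish, so they do in an optimum.

Fix $x$. The two halves can be optimized separately. In each half, $W_j$ exceeds the sum of all later soft weights. A coloring whose first unintended output occurs at pass $j$ is therefore worse than one with all outputs intended. Hence all outputs are intended in an optimum.

The two $j$th passes have the same block letter $s$ and complementary moving letters. Together they cost
$$W_j\bigl(1-(r\oplus s)\bigr)+W_j(r\oplus s)=W_j .$$
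So the minimum total penalty is $\sum_jW_j$ plus the minimum number of unsatisfied clauses.

The system has polynomial size, and its weights have polynomially many bits. By Lemma 6.1, an algorithm as in (i) would decide CNF satisfiability in time $(2-\eta)^k$ times a polynomial. ∎

*Proof of Theorem 1.1(ii).* Take a 3-CNF formula with $m$ clauses, and fix an integer $b\ge1$. Distribute the clauses evenly among the diagonal cells of a $b\times b$ grid.

For each literal occurrence, introduce a 0/1 unknown for the value of its variable. For each clause, introduce two more unknowns $s_1,s_2$. Place in its cell the equation
$$\lambda_1+\lambda_2+\lambda_3-s_1-s_2-1=0,$$
where the $\lambda_j$ are the values of its literals.

Next we enforce consistency. Suppose two consecutive occurrences of a variable lie in cells $(i,i)$ and $(j,j)$. Take the route along row $i$ to $(i,j)$ and then along column $j$ to $(j,j)$. Introduce one 0/1 unknown for each step. In each cell of the route, equate the entering and leaving unknowns, using the occurrence unknowns at the two ends.

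The equations are solvable exactly when the formula is satisfiable. There are $O(bm)$ unknowns, and each is used in one cell or in two adjacent cells. A cell $(i,j)$ is visited only by routes that start in $(i,i)$ or end in $(j,j)$. It therefore holds at most $7\lceil m/b\rceil$ equations.

Write the equations of a cell as $L_0=0,L_1=0,\dots$. Every $L_j$ takes integer values in $[-3,3]$, so they are equivalent to the single equation $\sum_j4^jL_j=0$. Complementing unknowns with negative coefficients, rewrite it as
$$\sum_i\alpha_i\lambda_i=\beta .$$
Here each $\lambda_i$ is an unknown or its complement, $\alpha_i>0$, and $\sum_i\alpha_i=2^{O(\lceil m/b\rceil)}$. We may assume $0\le\beta\le\sum_i\alpha_i$, since otherwise the formula is unsatisfiable.

The incidence graph between cells and unknowns is planar. Fix an embedding and replace each unknown by a marked pair. Replace each cell that has unknowns by a front running almost once around a small disc. For each term $\alpha_i\lambda_i$, the corresponding pair feeds a segment with word $\lambda_i^{2\alpha_i}$ from outside, in the cyclic order of the embedding. Inside the disc, apply Lemma 6.2 and add penalties forcing the final word to be $2\beta$ ones followed by zeros.

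Give all penalties weight one. The system is flat, and its minimum is zero exactly when the formula is satisfiable. For fixed $b$ and large $m$, Lemma 6.1 gives an unweighted instance with $k=O(bm)$ and $|G|=2^{O(m/b)}$, where the implicit constants do not depend on $b$.

An algorithm as in (ii) would decide the formula in time $2^{o(m)+O(m/b)}$ for every fixed $b$. By the sparsification lemma [12], this contradicts ETH. ∎

## 7 Application to graphs with crossing number $k$

We assume that no edge crosses itself and that no three edges cross at one point.

**Theorem 7.1.** *Suppose $G$ has non-negative integer weights and is given with a drawing with $k\ge2$ crossings. For $0<\varepsilon\le1$, an odd-circuit cover of weight at most $(1+\varepsilon)\tau(G)$ can be found with probability at least $2/3$ in time $2^{O(\sqrt k+\varepsilon^{-1}\log^3k)}|G|^{O(1)}$.*

*Proof.* We subdivide and contract, much as in [5, 8]. At each crossing, subdivide both edges and join the two new vertices by an edge of weight zero. These edges form a matching $P$. Subdivide each original edge once more if necessary, so that it becomes a path of odd length. Give every edge of this path the original weight, and call the resulting graph $G'$. Then $G'/P$ is planar and $\rho(P)=\sqrt k$.

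If the ends of an odd path have different colors, all its edges can be cut. If they have the same color, the minimum number of uncut edges is one. Hence $\tau(G')=\tau(G)$, and restricting a coloring to $G$ does not increase its uncut weight. Apply Theorem 1.3. ∎

The exponent $\sqrt k$ cannot be improved under the randomized version of Gap-ETH [6, 16]. Together with the linear-size reductions of [18], that hypothesis gives an $\varepsilon_0>0$ such that maxcut on graphs with $m$ edges has no $(1-\varepsilon_0)$-approximation in time $2^{o(m)}$. Any such graph can be drawn with fewer than $m^2$ crossings. Since $\tau(G)$ is at most the maximum cut, a $(1+\varepsilon_0)$-approximate cover cannot be found in time $2^{o(\sqrt k)}|G|^{O(1)}$.

## 8 Conclusion and discussion

Under SETH, the base 2 in the algorithm of [8] is optimal even when the contracted edges form a matching. Once a fixed relative error is allowed, the exponent drops from the sum of the component sizes to their Euclidean norm. Theorem 1.1(ii) also shows that, under ETH, the dependence on $1/\varepsilon$ in Theorem 1.3 cannot be made polynomial.

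Two questions remain. First, our hard instances have large degrees at the ends of $P$, so they do not decide whether exact maxcut is subexponential in the crossing number. Second, Theorem 1.1(i) uses exponentially large weights, and we do not know whether the base 2 is optimal for matchings in unweighted graphs.
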